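# On the Statistical Value of Diversification in Conditional Value-at-Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Value-at-Risk (CVaR) rewards diversification, but its learning theory mostly concerns the choice of one hypothesis. We ask how much data a learner saves by holding a portfolio of $k$ hypotheses while still competing with the best single one. We determine the minimax excess risk for every portfolio size $k$, tail level $\alpha$, pseudo-dimension $d$, sample size $n\ge d/\alpha$ and moment order $p\in(1,\infty]$, up to constants depending only on $p$. For losses in $[0,1]$ it is

$$\sqrt{\frac d{\alpha n}}+\min\Big\{\frac1k,\ \sqrt{\frac{d\log(e/\alpha)}{k\,\alpha n}}\Big\}.$$

Selecting one hypothesis therefore costs a factor $\log(e/\alpha)$ in sample size, and holding $k$ hypotheses divides this overhead by $k$. For $2<p<\infty$, order $\log^{p/(p-2)}(e/\alpha)$ holdings are necessary and sufficient to remove it. For $p\le2$, diversification helps only at small sample sizes. One rule attains all these rates without knowing $p$, $d$ or the scale of the loss: average $k$ empirical CVaR minimizers fitted on random half-samples. A validated variant attains the optimal high-probability bound with the same number of holdings.

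## 1 Introduction

CVaR at level $\alpha$ is the mean of the worst $\alpha$-fraction of the losses. Roughly $\alpha n$ of $n$ observations enter its empirical version. This suggests that learning under CVaR should be as hard as ordinary learning from $\alpha n$ observations.

Mulumudi, Manupriya, Aminian and Raj [1] study empirical CVaR minimization over classes of finite pseudo-dimension with heavy-tailed losses. They stress that the tail is endogenous: the observations that count depend on the hypothesis and on a fitted threshold. They also show that one observation can change the selected hypothesis. Their upper bound contains a logarithm that their lower bound lacks.

An endogenous tail gives the learner extra ways to overfit, since even a simple class can place its tail in any of $1/\alpha$ disjoint regions. But if the selected tail moves from one subsample to the next, then the selected hypotheses incur their large losses in different places. Averaging them should lower the CVaR. This leads to our question.

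> Can the instability of empirical CVaR minimization be diversified away, and how many hypotheses does it take?

The question is specific to risk aversion. Under expected loss, drawing one member of a portfolio at random gives the same expected excess risk as holding the portfolio, so the minimax rate does not depend on $k$.

**Contributions:**

- **An optimal rule for every portfolio size (Section 3.1).** We bound the excess risk of an average of $k$ half-sample minimizers. The term that depends on $k$ vanishes as $n$ grows, unlike a Monte Carlo approximation error.
- **Matching lower bounds (Section 3.2).** No rule with $k$ holdings does better by more than a constant factor, whatever weights it uses. All logarithms match, including at the transition $p=2$.
- **An out-of-bag inequality for finite ensembles (Section 3.3).** This is the main tool. It controls an ensemble on its own tail, although that tail depends on the same random subsamples.
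- **Optimal confidence (Section 4).** We obtain the best dependence on the failure probability without adding holdings.

### 1.1 Related Work

For $1<p<2$, the upper bound stated in [1] has order $\alpha^{-1}(d\log n/n)^{1-1/p}$ and concerns a single hypothesis. We adopt that setting but use none of its theorems. For bounded losses, Lee, Park and Shin [2] give Rademacher bounds proportional to $1/\alpha$, and Mhammedi, Guedj and Williamson [3] give PAC-Bayesian bounds with $\alpha$ under the square root. Mansouri [4] obtains the rate $\sqrt{\log|\mathcal H|/(\alpha n)}$ for finite classes and embeds ordinary learning in a tail of mass $\alpha$. These results do not describe the role of $k$.

Zhai et al. [5] use ensembles to lower the training CVaR in classification. They point out that the VC generalization bound deteriorates as the ensemble grows, contrary to practice. For our rule, the bound improves with $k$. Averaging over resamples is Breiman's bagging [6], in the subsampled form analyzed by Bühlmann and Yu [7]. Anderson and Nguyen [8] report empirical gains from it in portfolio optimization.

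The closest techniques come from binary classification. Larsen [9] proved that bagging is optimal in the realizable case. Hanneke, Larsen and Zhivotovskiy [10] showed that proper agnostic learners lose a logarithm of the inverse optimal error. Mathiasen, Qian and Zhivotovskiy [11, Lemma 2.1] bound the average out-of-bag error on any fixed set of observations by the empirical optimum plus the Rademacher complexity of that set. Hanneke and Shaeiri [12] develop this comparison for bagging over all subsets.

Our Lemma B.1 is a real-valued form of the same comparison. For zero–one losses and $k=\infty$, our upper bound is essentially a consequence of the arguments in [11, 12]. Those arguments need the tested set to be independent of the random subsample, which fails for the tail of a finite ensemble. The new content here is the exact dependence on $k$, its interaction with the moment order, and the matching lower bounds.

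We also use the offset Rademacher method of Liang, Rakhlin and Sridharan [13]. Section 4 adapts the forward and reverse martingale argument of Aden-Ali et al. [14], as do [11, 12].

## 2 Background and Problem Formulation

### 2.1 Conditional Value-at-Risk

For an integrable $Y\ge0$ and $\alpha\in(0,1)$, the Rockafellar–Uryasev formula [15] is

$$\mathrm{CVaR}_\alpha(Y)=\min_{\theta\ge0}\big\{\theta+\alpha^{-1}\mathbb E(Y-\theta)_+\big\}.$$

One minimizer is the *threshold* $\theta=\inf\{t\ge0:\mathbb P(Y>t)\le\alpha\}$. For $a>0$ put

$$T_a(Y)=a^{-1}\sup\{\mathbb E[qY]:\ 0\le q\le1,\ \mathbb Eq\le a\}.$$

Then $T_\alpha=\mathrm{CVaR}_\alpha$. The supremum is attained by a function of $Y$, which we call its *tail weight*. For $a<1$ this is $\mathbf 1\{Y>\theta\}+c\,\mathbf 1\{Y=\theta\}$, where $\theta$ is the threshold at level $a$ and $c$ makes the mean equal to $a$. For $a\ge1$ it is $1$.

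The functional $T_a$ is monotone and sublinear, and it does not increase under conditional expectation. By Hölder's inequality,

$$T_a(Y)\le(\mathbb EY^s/a)^{1/s}\quad(1\le s<\infty),\qquad T_a(Y)\le\|Y\|_\infty.\tag{1}$$

### 2.2 Setup, Notation and Assumptions

We observe i.i.d. $Z_1,\dots,Z_n\sim P$ and use a loss $\ell:\mathcal H\times\mathcal Z\to[0,\infty)$.

**Assumption 2.1 (Moments).** For some $p\in(1,\infty]$ and $\sigma>0$, every $h\in\mathcal H$ satisfies $\|\ell(h,\cdot)\|_{L^p(P)}\le\sigma$.

**Assumption 2.2 (Complexity).** The class $\{\ell(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d$, where $d\ge1$.

A *$k$-portfolio* is a probability measure $w$ on $\mathcal H$ with at most $k$ atoms. When $k=\infty$, any finite number of atoms is allowed. Its loss, risk and excess risk are

$$\ell(w,z)=\sum_hw(h)\ell(h,z),\qquad R_\alpha(w)=\mathrm{CVaR}_\alpha(\ell(w,Z)),\qquad \mathcal E(w)=R_\alpha(w)-\inf_{h\in\mathcal H}R_\alpha(h).$$

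By (1), every portfolio has risk at most $\sigma\alpha^{-1/p}$. This is the natural unit of error. We assume $n\ge d/\alpha$ and write

$$x=\frac d{\alpha n},\qquad L=\log\frac e\alpha,\qquad\beta=1-\frac1p,\qquad\gamma=\min\Big\{\beta,\frac12\Big\}.$$

The rates in our results are

$$\rho_\infty=\begin{cases}\big(x\log(e/x)\big)^\beta,&1<p\le2,\\ \sqrt x,&2<p\le\infty,\end{cases}\qquad\quad\rho_k=\rho_\infty+k^{-\beta}\min\{1,kxL\}^\gamma.\tag{2}$$

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p$. We write $[m]=\{1,\dots,m\}$ and $Pf=\int f\,dP$. We assume the usual measurability conditions. We also assume that empirical CVaR minimizers exist, and break ties by any rule that depends only on the empirical measure being fitted.

## 3 Generalization of CVaR Portfolios

We give the rule and its guarantee, then the lower bound, and then the inequality behind the analysis. Proofs are in Appendix B.

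### 3.1 The Bagged Portfolio

Let $r=\lceil n/2\rceil$. For a set $B$ of $r$ indices, let $h_B$ minimize the empirical $\mathrm{CVaR}_\alpha$ on $(Z_i)_{i\in B}$. Draw independent uniform $r$-subsets $B_1,\dots,B_k$ of $[2r-1]$, called *bags*, and return

$$\widehat w_k=\frac1k\sum_{j=1}^k\delta_{h_{B_j}}.$$

For $k=\infty$, average over all bags.

**Theorem 3.1 (Excess Risk of the Bagged Portfolio).** *Under Assumptions 2.1 and 2.2, for every $k\in\mathbb N\cup\{\infty\}$,*

$$\mathbb E\,\mathcal E(\widehat w_k)\le C\,\sigma\alpha^{-1/p}\rho_k.$$

**Discussion.** The rule makes $k$ calls to an ordinary empirical CVaR minimizer and uses no truncation. In units of $\sigma\alpha^{-1/p}$, its rate for $k=\infty$ depends on $\alpha$ and $n$ only through $\alpha n$. If $\mathcal H$ is convex and $\ell$ is convex in $h$, the single hypothesis $k^{-1}\sum_jh_{B_j}$ inherits the bound, because its loss is pointwise at most that of $\widehat w_k$.

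### 3.2 Minimax Optimality

**Theorem 3.2 (Lower Bound for Every Portfolio Size).** *Fix $p,\sigma,\alpha,d$, $n\ge d/\alpha$ and $k\in\mathbb N\cup\{\infty\}$. There is a finite loss class satisfying Assumption 2.2 with the following property. For every possibly randomized rule $\widehat w$ that returns a $k$-portfolio, there is a $P$ satisfying Assumption 2.1 under which $\mathcal E(\widehat w)\ge0$ surely and*

$$\mathbb P\big(\mathcal E(\widehat w)\ge c\,\sigma\alpha^{-1/p}\rho_k\big)\ge1/7.$$

The minimax expected excess risk, in the worst case over classes, is therefore of order $\sigma\alpha^{-1/p}\rho_k$.

**Discussion.** There are three regimes.

*Bounded losses.* Take $\sigma=1$. For $\varepsilon\le c/k$, the sample size needed for expected excess risk $\varepsilon$ is

$$n\asymp\frac d{\alpha\varepsilon^2}\Big(1+\frac{\log(e/\alpha)}k\Big).$$

For $C/k\le\varepsilon\le c$ it is of order $d/(\alpha\varepsilon^2)$, however small $\alpha$ is.

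*More than two moments.* For $2<p<\infty$,

$$\rho_k/\rho_\infty\le1+\sqrt{L/k^{1-2/p}},$$

with equality once $n\ge kdL/\alpha$. Thus order $L^{p/(p-2)}$ holdings are necessary and sufficient to match unrestricted portfolios at all sample sizes. This number does not depend on $d$ or on the target accuracy.

*At most two moments.* For $p\le2$,

$$\rho_k\asymp\big(x\log(e/x)+\min\{1/k,\,xL\}\big)^\beta.$$

Diversification gains an unbounded factor when $L/\log(e/x)$ is large. Once $n\ge d/\alpha^2$, it gains at most a constant. In particular, no portfolio removes the logarithmic growth in $n$ that appears in the bound of [1].

**Takeaway:** *The effective sample size of CVaR learning is $\alpha n$ for a sufficiently diversified learner. Formula (2) gives the price of holding fewer hypotheses.*

### 3.3 An Out-of-Bag Inequality for Finite Ensembles

The main estimate needs only exchangeability, which will matter in Section 4. Let $Z_1,\dots,Z_{2r}$ be exchangeable, and put $S=(Z_1,\dots,Z_{2r-1})$ and $Z=Z_{2r}$.

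For an $r$-subset $B\subset[2r]$, let $P_B$ be its empirical measure and let $f_B=\ell(h_B,\cdot)$. Let $\theta_B$ be the threshold of $f_B$ under $P_B$, and put $g_B=(f_B-\theta_B)_+$. Then

$$P_B(g_B>0)\le\alpha,\qquad\theta_B+\alpha^{-1}P_Bg_B=\min_{h,\,\theta\ge0}\big\{\theta+\alpha^{-1}P_B(\ell(h,\cdot)-\theta)_+\big\}.\tag{3}$$

From now on $B,B_1,B_2,\dots$ are independent uniform $r$-subsets of $[2r-1]$, independent of the data. Define

$$G_k=\frac1k\sum_{j=1}^kg_{B_j}(Z),\qquad G_\infty=\mathbb E[g_B(Z)\mid S,Z].$$

**Proposition 3.3 (Out-of-Bag Tail Inequality).** *Let Assumption 2.2 hold, and compute $\rho_k$ with any $x\in[d/(2\alpha r),1]$. Let $a\ge\alpha$, and suppose that $\mathbb Ef_B(Z)^p\le a$, or that $\ell\le1$ if $p=\infty$. Then for every $k\in\mathbb N\cup\{\infty\}$,*

$$T_a(G_k)\le a^{-1}\,\mathbb E P_Bg_B+C\rho_k.$$

**Discussion.** To see where $k$ enters, consider zero–one losses and $a=\alpha$. Call a point *sensitive* if a loss by one given member puts it in the ensemble's tail with conditional probability above $1/2$.

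At other points, a member's loss counts with weight at most $1/2$, which leaves room for its overfitting. At a sensitive point where a random member fails with probability $\pi$, there are $k$ opportunities to enter the tail. The point therefore enters with probability at least of order $\min\{1,k\pi\}$.

The tail has mass only $\alpha$. Sensitive points with $\pi\ge1/k$ consequently have mass $O(\alpha)$, and estimation there costs no logarithm. The remaining sensitive points carry expected loss $O(\alpha/k)$, and only this part pays for $L$ in the square-root term.

## 4 CVaR Portfolios at High Confidence

A portfolio can have negative excess risk. A bound in expectation could therefore hide frequent losses behind occasional gains, as happens for progressive mixtures [16]. The next theorem attains $\rho_k$ with high probability. It is proved in Appendix C.

**Theorem 4.1 (Optimal Confidence with $k$ Holdings).** *Let $\delta\in(0,1/8]$, $k\in\mathbb N\cup\{\infty\}$ and $y=\log(e/\delta)/(\alpha n)$. There is a randomized rule, using $p,\sigma,d,\delta$, that returns a $k$-portfolio $\widetilde w$ such that, under Assumptions 2.1 and 2.2,*

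$$\mathbb P\big(\mathcal E(\widetilde w)\le C\sigma\alpha^{-1/p}(\rho_k+y^\gamma)\big)\ge1-\delta.$$

*For $y\le1$, no rule returning a $k$-portfolio improves this guarantee by more than a constant factor in the worst case over classes.*

**Discussion.** The rule generates bagged portfolios for a truncated loss on random prefixes of the sample. It then selects one on held-out data, since averaging the candidates would exceed $k$ holdings. A plain union bound over the candidates would add a logarithm. We avoid this by penalizing later candidates slightly more. If good candidates are rare, the bound on their mean forces their gains to be large enough to pay the penalty.

## 5 Conclusion

Holding several hypotheses reduces the data needed to match the best single one under CVaR. We determined this reduction for all portfolio sizes and moment orders, and showed that half-sample bagging achieves it. Our learning guarantees assume uncontaminated i.i.d. data. The corresponding trade-offs under the dependence and contamination models of [1], and against the best $k$-portfolio, are not addressed here.

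# Appendix

## A Justification of Assumptions

For $p=1+\lambda$ and $\sigma=M^{1/p}$, our assumptions are the moment and pseudo-dimension conditions of [1]. No moment of $\sup_h\ell(h,Z)$ is required.

Composing every function in a class with one nondecreasing map does not increase its pseudo-dimension. Subtracting a *variable* threshold can increase it without bound. For arbitrary sets $A_j$, the functions $f_j=2j+\mathbf 1_{A_j}$ are pointwise ordered and so have pseudo-dimension one, whereas the functions $f_j-2j$ are arbitrary indicators. The bound $d+1$ for the shifted class, used in the appendix of [1], therefore does not hold in general. We avoid it by rounding thresholds and using level sets of the original loss.

In the proofs of the three theorems we rescale the loss so that $\sigma\alpha^{-1/p}=1$. Thus $P\ell(h,\cdot)^p\le\alpha$, or $\ell\le1$ if $p=\infty$, and all risks lie in $[0,1]$.

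## B Generalization of CVaR Portfolios

### B.1 Comparing In-Bag and Out-of-Bag Losses

We work in the setting of Proposition 3.3. Let $u_B:\mathcal Z\to[0,b]$ be determined by $P_B$. Suppose that $u_B$ always belongs to a fixed union of $m$ classes of pseudo-dimension at most $d$.

A *region* is an event $W$ determined by $(S,Z)$. Let $\omega_i$ be its indicator evaluated with $Z_i$ as the test point and the other observations as the sample. With $B'$ a uniform $r$-subset of $[2r]$, define

$$\mathrm{Out}(u;W)=\frac1a\mathbb E[\mathbf 1_Wu_B(Z)],\qquad\mathrm{In}(u;W)=\frac1{ar}\mathbb E\sum_{i\in B'}\omega_iu_{B'}(Z_i).$$

Both quantities are linear in $u$ and additive over disjoint regions. Also $\mathrm{In}(u;W)\le a^{-1}\mathbb EP_Bu_B$.

**Lemma B.1.** *Suppose $\mathbb P(W)\le aA$, and write $O=\mathrm{Out}(u;W)$ and $I=\mathrm{In}(u;W)$. For every $\eta>0$,*

$$|O-I|\le\eta\big[\mathrm{Out}(u^2;W)+\mathrm{In}(u^2;W)\big]+\frac{Cx}\eta\log\Big(m\big(e+Ab^2\eta^2/x\big)\Big).\tag{4}$$

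*Consequently,*

$$\max\{O-2I,\ I-2O\}\le Cbx\log\big(m(e+A/x)\big).\tag{5}$$

*If $u$ is $\{0,1\}$-valued, $m\le2$ and $O\le s$, then*

$$O-I\le C\sqrt{sx\log(e+A/s)}.\tag{6}$$

*Proof.* Conditional on $i\notin B'$, the set $B'$ is a uniform $r$-subset of the other indices. Exchangeability gives

$$O=\frac1{ar}\mathbb E\sum_{i\notin B'}\omega_iu_{B'}(Z_i),$$

and the same identity holds for $u^2$.

Put $\xi_i=1$ for $i\notin B'$ and $\xi_i=-1$ otherwise, and let $v_i=\omega_iu_{B'}(Z_i)$. Then

$$\pm(O-I)-\eta\big[\mathrm{Out}(u^2;W)+\mathrm{In}(u^2;W)\big]=\frac1{ar}\mathbb E\big[\pm\langle\xi,v\rangle-\eta\|v\|_2^2\big].$$

Condition on the data. The $\omega_i$ are then fixed, so Lemma D.1 applies with $N=\sum_i\omega_i$. Its bound is concave in $N$, and $\mathbb EN\le2raA$. This proves (4) with $d/(2ar)$ in place of $x$. The bound increases with this parameter, and $d/(2ar)\le x$.

For (5), take $\eta=1/(3b)$ and use $u^2\le bu$. For (6), we may assume $I\le O$, so that the first term on the right of (4) is at most $2\eta s$. Take $\eta=\sqrt{x\Lambda/s}$ with $\Lambda=\log(e+A/s)$, and note that $\log(e+A\Lambda/s)\le2\Lambda$. ∎

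### B.2 Proof of Proposition 3.3

Write $I_0=a^{-1}\mathbb EP_Bg_B$. In Steps 1–3, $k$ is finite.

**Step 1: Truncation and rounding.** Put

$$b=x^{-1/p},\qquad\theta_B'=x\lceil\theta_B/x\rceil,\qquad u_B=(f_B\wedge b-\theta'_B)_+,\qquad U=\frac1k\sum_ju_{B_j}(Z).$$

We have $u_B\le g_B\le u_B+x+(f_B-b)_+$. For finite $p$, the moment bound gives $a^{-1}\mathbb E(f_B(Z)-b)_+\le b^{1-p}=x^\beta$. For $p=\infty$ this term is zero. Hence

$$T_a(G_k)\le T_a(U)+2\rho_\infty.\tag{7}$$

There are at most $b/x+1$ possible values of $\theta'_B$ below $b$, and all other values give $u_B=0$. So $u_B$, and any fixed nondecreasing function of it, lies in a union of $m\le3/x^2$ classes of pseudo-dimension at most $d$.

**Step 2: A bound on any region.** We claim that if $\mathbb P(W)\le aA$ and $L_A=\log(e+A)$, then

$$T_a(U\mathbf 1_W)\le I_0+C\Big(\rho_\infty+k^{-\beta}\big[(kxL_A)^\beta+(kxL_A)^\gamma\big]\Big).\tag{8}$$

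*The case $p\le2$.* Let $\Lambda=\log(m(e+A/x))$, so that $\Lambda\lesssim\log(e/x)+L_A$. Put $b_1=(x\Lambda)^{-1/p}$ and $\tilde u=u\wedge b_1$. By the moment bound,

$$\mathrm{Out}(u-\tilde u;W)\le b_1^{1-p},\qquad\mathrm{Out}(\tilde u^2;W)\le b_1^{2-p}.$$

Applying (5) to $\tilde u^2$ gives $\mathrm{In}(\tilde u^2;W)\le2b_1^{2-p}+Cb_1^2x\Lambda\lesssim b_1^{2-p}$. Now apply (4) to $\tilde u$ with $\eta=1/b_1$. This yields

$$T_a(U\mathbf 1_W)\le\mathrm{Out}(u;W)\le I_0+Cb_1^{1-p}=I_0+C(x\Lambda)^\beta,$$

which implies (8).

*The case $p>2$.* For $0<t<b$ define

$$\chi_B^t=\mathbf 1\{\theta_B'\le t\}\,\mathbf 1\{f_B>t\},\qquad Y_t=\mathbf 1_W\,\frac1k\sum_j\chi^t_{B_j}(Z).$$

Then $u_B=\int_0^b\chi_B^t\,dt$, so $T_a(U\mathbf 1_W)\le\int_0^bT_a(Y_t)\,dt$. For fixed $t$, the function $\chi^t_B$ is either zero or a level-$t$ indicator of the loss class. Lemma B.1 therefore applies with $m=2$. Markov's inequality gives $\mathrm{Out}(\chi^t;W)\le t^{-p}$. When $p=\infty$ we have $t<1$ and read $t^{-p}$ as $\infty$.

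Fix $t$, write $\chi_j=\chi_{B_j}^t(Z)$, and let $q$ be the tail weight of $Y_t$. Given $(S,Z)$, the $\chi_j$ are independent Bernoulli variables with a common mean $\pi$, and $q$ is symmetric in them. Put

$$\psi=\mathbb E[q\mid S,Z,\chi_1=1],$$

with $\psi=0$ if $\pi=0$. By symmetry, $T_a(Y_t)=a^{-1}\mathbb E[\mathbf 1_W\pi\psi]$.

Every integer $N\ge0$ satisfies $N-\binom N2\le1$. Hence, for $j_0\le k$,

$$q\ge\sum_{j\le j_0}q\chi_j-\sum_{j<l\le j_0}\chi_j\chi_l.$$

Where $\psi>1/2$, take $j_0=\min\{k,\lceil1/(2\pi)\rceil\}$. Then $(j_0-1)\pi\le1/2$, and

$$\mathbb E[q\mid S,Z]\ge\frac{j_0\pi}2\big(1-(j_0-1)\pi\big)\ge\frac18\min\{1,k\pi\}.\tag{9}$$

Split $W$ into the three regions

$$W_1=W\cap\{\psi>\tfrac12,\ \pi\ge\tfrac1k\},\qquad W_2=W\cap\{\psi>\tfrac12,\ \pi<\tfrac1k\},\qquad W_3=W\cap\{\psi\le\tfrac12\}.$$

These do not depend on the realized bags. Write $O_i=\mathrm{Out}(\chi^t;W_i)$ and $I_i=\mathrm{In}(\chi^t;W_i)$. Then

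$$T_a(Y_t)\le O_1+O_2+O_3/2.$$

Since $\mathbb Eq\le a$, inequality (9) gives $\mathbb P(W_1)\le8a$, $O_1\le8$ and $O_2\le8/k$.

For $s,A'>0$ and $s_t=\min\{s,t^{-p}\}$,

$$\int_0^b\sqrt{s_t\log(e+A'/s_t)}\,dt\lesssim s^{1/2-1/p}\sqrt{\log(e+A'/s)}.$$

For finite $p$, this follows by substituting $t=s^{-1/p}z$, because $\int_1^\infty z^{-p/2}\sqrt{1+p\log z}\,dz<\infty$. For $p=\infty$ it is immediate.

Use (6) with $s_t$ in place of $s$, taking $(s,A')=(8,8)$ on $W_1$ and $(s,A')=(8/k,A)$ on $W_2$. We obtain

$$\int_0^b(O_1-I_1)\,dt\le C\sqrt x,$$

$$\int_0^b(O_2-I_2)\,dt\le Ck^{1/p-1/2}\sqrt{x(L_A+\log k)}\lesssim\sqrt x+k^{-\beta}\sqrt{kxL_A}.$$

On $W_3$, inequality (5) gives $O_3/2-I_3\le\min\{t^{-p},\,Cx\log(e+A/x)\}$. Since $\beta>1/2$,

$$\int_0^b(O_3/2-I_3)\,dt\le C\big(x\log(e+A/x)\big)^\beta\lesssim\sqrt x+(xL_A)^\beta.$$

Finally, $\int_0^b(I_1+I_2+I_3)\,dt=\mathrm{In}(u;W)\le I_0$. Adding these estimates proves (8).

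**Step 3: Diversifying rare losses.** We find a region $W$ such that

$$\mathbb P(W)\le Cak^4,\qquad T_a(U\mathbf 1_{W^c})\le Ck^{-\beta}.\tag{10}$$

In this step put $\chi_B=\mathbf 1\{u_B>0\}$ and $\pi=\mathbb E[\chi_B(Z)\mid S,Z]$. For $0<t\le1$ let $O(t)=\mathrm{Out}(\chi;\{\pi>t\})$. Then $\mathbb P(\pi>t)\le aO(t)/t$. By (3), the corresponding in-bag quantity is at most $\alpha/a\le1$. Inequality (5), with $m\le3/x^2$ and $x\le1$, gives

$$O(t)\le2+Cx\log\Big(\frac3{x^2}\Big(e+\frac{O(t)}{tx}\Big)\Big)\le C\log(e/t)+C\log(e+O(t)).$$

Since $O(t)$ is finite, it follows that $O(t)\le C\log(e/t)$. Take $\tau=k^{-3}$ and $W=\{\pi>\tau\}$. This proves the first part of (10).

Write $u_j=u_{B_j}(Z)$ and $\chi_j=\chi_{B_j}(Z)$. Considering separately whether at most one or at least two of the $u_j$ are positive, we see that

$$U\mathbf 1_{W^c}\le\frac1k\max_ju_j+\frac1k\sum_{j\ne l}u_j\chi_l\,\mathbf 1\{\pi\le\tau\}.$$

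By (1), the first term contributes at most $k^{1/p-1}=k^{-\beta}$ to $T_a$. By conditional independence and Hölder's inequality, the second contributes at most

$$\frac ka\,\mathbb E\big[u_1\pi\mathbf 1\{\pi\le\tau\}\big]\le\frac ka\int_0^\tau\mathbb E\big[u_1\chi_1\mathbf 1\{\pi>t\}\big]\,dt\le k\int_0^\tau O(t)^\beta\,dt\lesssim k\tau\log\frac e\tau\lesssim\frac1k.$$

This proves (10).

**Step 4: Conclusion.** If $kxL\le1$, apply (8) to the whole probability space, with $A=1/\alpha$ and $L_A\le2L$. Together with (7), this proves the proposition.

Otherwise $\rho_k=\rho_\infty+k^{-\beta}$, including when $k=\infty$. For $k'\le k$, the variable $G_k$ is a conditional expectation of $G_{k'}$: condition on the data and, if $k$ is finite, on the unordered collection of $k$ bags. Thus $T_a(G_k)\le T_a(G_{k'})$. Since $\lceil1/x\rceil^{-\beta}\le\rho_\infty$, it suffices to prove

$$T_a(G_k)\le I_0+C(\rho_\infty+k^{-\beta})\qquad\text{for all }k\le\lceil1/x\rceil.$$

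Use the region from Step 3. For it, $L_A\lesssim\log(ek)\lesssim\log(e/x)$, so $(xL_A)^\beta\lesssim\rho_\infty$. If $p>2$, we also have

$$k^{-\beta}\sqrt{kxL_A}\lesssim k^{1/p-1/2}\sqrt{x\log(ek)}\lesssim\sqrt x.$$

Combining (7), (8) and (10) finishes the proof. ∎

### B.3 Proof of Theorem 3.1

Let $Z$ be an independent test point. Proposition 3.3 applies with $a=\alpha$, because $2r\ge n$ and $h_B$ is independent of $Z$.

For finite $k$ we have $\ell(\widehat w_k,Z)\le k^{-1}\sum_j\theta_{B_j}+G_k$. For $k=\infty$ the same holds with the average over all bags. Conditional on the sample and the bags, let $q$ be the tail weight of $G_k$. Its unconditional mean is $\alpha$, so

$$\mathbb ER_\alpha(\widehat w_k)\le\mathbb E\theta_B+\alpha^{-1}\mathbb E[qG_k]\le\mathbb E\theta_B+T_\alpha(G_k)\le\mathbb E\big[\theta_B+\alpha^{-1}P_Bg_B\big]+C\rho_k.$$

By (3), the last expectation is at most $\theta+\alpha^{-1}P(\ell(h,\cdot)-\theta)_+$ for every fixed $(h,\theta)$. Take the infimum. ∎

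### B.4 Proof of Theorem 3.2

The construction has $d$ rows, each hiding one lighter atom. The atoms are small enough that CVaR is linear on all $k$-portfolios.

**Construction.** Choose an integer $J\ge4$ and numbers $s,\eta\in(0,1]$ with

$$\alpha sJ\le\tfrac12,\qquad s\min\{k,J\}\le1,\qquad s\eta^2\le\tfrac18x\log J.\tag{11}$$

Let $\mathcal Z=\{0\}\cup([d]\times[J])$ and $\mathcal H=[J]^d$. Set

$$\ell(h,0)=0,\qquad\ell(h,(i,j))=s^{-1/p}\,\mathbf 1\{h_i=j\}.$$

Two points in one row cannot both have positive loss, so the pseudo-dimension is at most $d$. For $\nu\in[J]^d$ put

$$P_\nu(i,j)=\frac{\alpha s}d\big(1-\eta\mathbf 1\{j=\nu_i\}\big),$$

and give the remaining mass to $0$. The normalized moment condition holds.

**Excess risk.** The loss of a $k$-portfolio $w$ is positive with probability at most $\alpha s\min\{k,J\}\le\alpha$. Its CVaR is therefore its mean divided by $\alpha$. Writing $w_i(j)=w\{h:h_i=j\}$, we obtain

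$$\mathcal E(w)=s^\beta\eta\cdot\frac1d\sum_{i=1}^d\big(1-w_i(\nu_i)\big)\in[0,s^\beta\eta].\tag{12}$$

**Information bound.** Draw $\nu$ uniformly, and condition on all its coordinates except $\nu_i$. Let $Q$ be obtained from $P_\nu$ by moving mass $\alpha s\eta/d$ from $0$ to $(i,\nu_i)$. Then $Q$ does not depend on $\nu_i$, and $Q(0)\ge1/2$. Hence

$$\mathrm{KL}(P_\nu\|Q)\le\chi^2(P_\nu\|Q)\le\frac{\alpha s\eta^2}d+2\Big(\frac{\alpha s\eta}d\Big)^2\le\frac{2\alpha s\eta^2}d.$$

The mutual information between $\nu_i$ and the sample is thus at most $2s\eta^2/x\le\frac14\log J$. Apply Fano's inequality to a guess drawn from $\widehat w_i$:

$$\mathbb E[1-\widehat w_i(\nu_i)]\ge1-\frac14-\frac{\log2}{\log J}\ge\frac14.$$

Some $\nu$ therefore has $\mathbb E\,\mathcal E(\widehat w)\ge s^\beta\eta/4$. By the range in (12), $\mathcal E(\widehat w)\ge s^\beta\eta/8$ with probability at least $1/7$.

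**Parameters.** Each row below satisfies (11). The last two are used only for finite $k$.

| $J$ | $s$ | $\eta$ | Order of $s^\beta\eta$ |
|---|---|---|---|
| $4$ | $1/8$ | $\sqrt x$ | $\sqrt x$ |
| $\lfloor1/(2s)\rfloor$ | $x\log(e/x)/8$ | $1/2$ | $(x\log(e/x))^\beta$ |
| $\lfloor4/\alpha\rfloor$ | $1/(8k)$ | $\min\{1,kxL\}^{1/2}$ | $k^{-\beta}\min\{1,kxL\}^{1/2}$ |
| $\lfloor4/\alpha\rfloor$ | $\min\{1/k,xL\}/8$ | $1$ | $k^{-\beta}\min\{1,kxL\}^\beta$ |

In the second row, $J\ge4$ and $J\ge2/(x\log(e/x))\ge x^{-1/2}$, so $\log(e/x)\le3\log J$. In the last two rows, $\log J\ge L$. The largest available entry in the last column is at least $\rho_k/2$. ∎

## C CVaR Portfolios at High Confidence

We prove Theorem 4.1. Put $\kappa=\rho_k+y^\gamma$. All risks lie in $[0,1]$, so for the upper bound we may assume $\kappa\le1/16$. Then $x\le1/16$ and $n\ge16$.

### C.1 Truncation

For finite $p$, let $b=\kappa^{-1/(p-1)}$ and $v=\max\{1,b^{2-p}\}$. For $p=\infty$, let $b=v=1$ and omit all $p$-th power terms below. Direct substitution gives

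$$\kappa b\le v,\qquad vy\le\kappa^2,\qquad b^2\le v/y\le v\alpha n.\tag{13}$$

We also have $\kappa b^p=b$ for finite $p$, and

$$qt^2\le v(q+t^p)\qquad(0\le q\le1,\ 0\le t\le b).\tag{14}$$

Replace $\ell$ by $\ell\wedge b$. This preserves both assumptions. By (1), it lowers the risk of any portfolio by at most $b^{1-p}=\kappa$, and it changes nothing when $p=\infty$. It therefore suffices to work with the truncated loss.

Fix $h^*$ whose risk is within $\kappa$ of the infimum. Let $f^*$ be its loss, let $\theta^*$ be its population threshold, and put $g^*=(f^*-\theta^*)_+$.

### C.2 Candidates with Small Mean Excess Risk

Let $\mathcal R$ be the set of integers in $[n/8,n/4]$, so that $|\mathcal R|\ge n/16$. For $r\in\mathcal R$, let $\widehat w_{k,r}$ be the bagged portfolio built on $Z_1,\dots,Z_{2r-1}$. Write $\mathbb E_*$ for expectation over the bags alone, and put

$$X_r=\mathbb E_*R_\alpha(\widehat w_{k,r})-R_\alpha(h^*).$$

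**Lemma C.1.** *With probability at least $1-\delta/2$, we have $|\mathcal R|^{-1}\sum_{r\in\mathcal R}X_r\le C\kappa$.*

*Proof.* For each $r$, use the notation of Section 3.3 with $Z=Z_{2r}$. Given the training sample and the bags, let $q$ be the tail weight of $G_k$ at level $\alpha$ under $Z\sim P$. Define

$$\Theta_r=\mathbb E_*\theta_B,\qquad V_r=\mathbb E_*[qG_k]-g^*(Z),$$

$$D_r=\alpha+\mathbb E_*q+\mathbf 1\{g^*(Z)>0\}+\mathbb E_*f_B(Z)^p+f^*(Z)^p,$$

$$Y_r=\alpha(\Theta_r-\theta^*)+V_r-K\kappa D_r,$$

where the constant $K$ is chosen below. By (13), (14) and Jensen's inequality,

$$\kappa D_r\le5b,\qquad|Y_r|\le(2+5K)b,\qquad V_r^2\le vD_r,\qquad(\kappa D_r)^2\le5vD_r.\tag{15}$$

*Forward conditioning.* Let $\mathcal F_r$ be generated by $Z_1,\dots,Z_{2r-1}$. Then $\Theta_r$ is $\mathcal F_r$-measurable, $Y_r$ is $\mathcal F_{r+1}$-measurable, and $\mathbb E[D_r\mid\mathcal F_r]\le5\alpha$. The pointwise bound on the portfolio loss in Appendix B.3, together with (15), gives

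$$\mathbb E[Y_r\mid\mathcal F_r]\ge\alpha(X_r-5K\kappa),\qquad\mathrm{Var}(Y_r\mid\mathcal F_r)\le Cv\alpha.\tag{16}$$

*Reverse conditioning.* Let $\mathcal G_r$ be generated by the empirical measure of $Z_1,\dots,Z_{2r}$ and by all later observations. Since $Y_r$ is symmetric in the first $2r-1$ observations, it is $\mathcal G_{r-1}$-measurable.

Given $\mathcal G_r$, the first $2r$ observations are exchangeable. Apply Proposition 3.3 to this conditional law, with $4x$ in place of $x$ and with $a=a_r:=\mathbb E[D_r\mid\mathcal G_r]$. The definition of $D_r$ ensures the hypotheses, and also $\mathbb E[q\mid\mathcal G_r]\le a_r$. Replacing $x$ by $4x$ increases $\rho_k$ by a factor of at most $4$. Thus

$$\mathbb E[qG_k\mid\mathcal G_r]\le\mathbb E[P_Bg_B\mid\mathcal G_r]+C_1\kappa a_r.$$

By (3), $\alpha\theta_B+P_Bg_B\le\alpha\theta^*+P_Bg^*$. The variables $P_Bg^*$ and $g^*(Z)$ have the same conditional mean. Choosing $K=C_1+1$ gives

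$$\mathbb E[Y_r\mid\mathcal G_r]\le-\kappa a_r.\tag{17}$$

We bound the conditional variance of $\Theta_r$ by the usual stability calculation for bagging (compare [17]). Fix an enumeration of the $2r$ observations. The index $i$ of the test point is uniform. With $B'$ and $\xi$ as in Lemma B.1,

$$\Theta_r=\mathbb E_{B'}\theta_{B'}+c_i,\qquad c_i=\mathbb E_{B'}[\xi_i\theta_{B'}].$$

The covariance matrix of $\xi$ has norm $2r/(2r-1)\le2$. Hence $\|c\|_2^2=\mathbb E_{B'}[\theta_{B'}\langle c,\xi\rangle]\le\sqrt2\,b\|c\|_2$. It follows that $\mathrm{Var}(\Theta_r\mid\mathcal G_r)\le b^2/r\le8v\alpha$. With (15), this gives

$$\mathrm{Var}(Y_r\mid\mathcal G_r)\le Cva_r.\tag{18}$$

*Concentration.* Consider martingale differences bounded in absolute value by $1/\eta$. With probability at least $1-\delta/4$, their sum is at most $\eta$ times the sum of their conditional variances, plus $\eta^{-1}\log(4/\delta)$. This follows from $e^t\le1+t+t^2$ for $|t|\le1$ and Markov's inequality.

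Take $\eta=c\kappa/v$ with $c$ small. This is admissible by (13) and (15), and $\eta^{-1}\log(4/\delta)\lesssim\kappa\alpha n$.

In decreasing order of $r$, apply the inequality to $Y_r-\mathbb E[Y_r\mid\mathcal G_r]$. The negative mean (17) absorbs the variance term (18), leaving $\sum_rY_r\le C\kappa\alpha n$. In increasing order, apply it to $\mathbb E[Y_r\mid\mathcal F_r]-Y_r$. By (16), this gives $\alpha\sum_rX_r\le\sum_rY_r+C\kappa\alpha n$. A union bound proves the lemma. ∎

### C.3 Selecting One Candidate

Draw $N=\lceil50\kappa^{-2}\log(4/\delta)\rceil$ candidates $w_1,\dots,w_N$. For each one, independently choose a uniform $r\in\mathcal R$ and fresh bags, and form $\widehat w_{k,r}$. Let $\widehat R$ be empirical CVaR on the last $\lceil n/2\rceil$ observations. Return the candidate $\widetilde w$ that minimizes

$$\widehat R(w_j)+e_j,\qquad e_j=C_2\kappa\Big(1+\frac{\log j}{\log(e/\delta)}\Big).$$

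**Validation.** Condition on the first half of the data and on the candidates. Let $f$ be a candidate's loss, with population threshold $\theta$, tail weight $q$ and risk $R\le1$. The functions $(f-\theta)_+$, $qf$ and $q$ take values in $[0,b]$. By (14), their second moments are at most $2v\alpha$.

Let $P'$ be the empirical measure of the validation data. By Bernstein's inequality, with probability at least $1-6e^{-t}$, all three $P'$-means are within $\alpha\Delta$ of their expectations, where

$$\Delta=C\Big(\sqrt{\frac{vt}{\alpha n}}+\frac{bt}{\alpha n}\Big)\lesssim\kappa\Big(1+\frac t{\log(e/\delta)}\Big).$$

The last step uses (13). The two representations of CVaR then give

$$R-2\Delta\le\frac{P'(qf)}{\max\{\alpha,P'q\}}\le\widehat R\le\theta+\alpha^{-1}P'(f-\theta)_+\le R+\Delta.$$

Use $t=\log(48j^2/\delta)$ for candidate $j$, and take $C_2$ large. With probability at least $1-\delta/4$, we have $|\widehat R(w_j)-R_\alpha(w_j)|\le e_j$ for all $j$. On this event,

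$$R_\alpha(\widetilde w)\le\min_j\{R_\alpha(w_j)+2e_j\}.\tag{19}$$

**A candidate that pays its penalty.** Condition on a first half for which Lemma C.1 holds. The variables $\zeta_j=R_\alpha(w_j)-R_\alpha(h^*)$ are then i.i.d. with mean at most $\varepsilon=C\kappa$, where we take $C\ge1$. We claim that some integer $l\ge0$ satisfies

$$\mathbb P\big(\zeta_1\le(4-2^l)\varepsilon\big)\ge4^{-l}/2.$$

Otherwise the variable $\zeta'=4-\zeta_1/\varepsilon$ would satisfy

$$3\le\mathbb E\zeta'\le1+\sum_{l\ge0}2^l\,\mathbb P(\zeta'\ge2^l)\le2.$$

Since $\zeta_1\ge-1$, this $l$ has $2^l\le5/\kappa$. Thus, with probability at least $1-\delta/4$, some index $j\le\lceil2\cdot4^l\log(4/\delta)\rceil\le N$ has $\zeta_j\le(4-2^l)\varepsilon$. For this index $e_j\lesssim\kappa(1+l)$, and (19) gives

$$R_\alpha(\widetilde w)-R_\alpha(h^*)\le4\varepsilon-2^l\kappa+C\kappa(1+l)\le C'\kappa.$$

The three failure probabilities sum to $\delta$. This proves the upper bound.

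### C.4 Optimality of the Confidence Term

Theorem 3.2 shows that $\rho_k$ is necessary, since $\delta<1/7$. For the term $y^\gamma$, use the construction of Appendix B.4 with one row and $J=2$. Take

$$(s,\eta)=(y/4,\,1/2)\quad\text{if }p\le2,\qquad(s,\eta)=(1/4,\,\sqrt y/2)\quad\text{if }p>2.$$

The first two conditions in (11) hold, so (12) remains valid. The two laws satisfy

$$n\,\mathrm{KL}(P_1\|P_2)=n\alpha s\eta\log\frac1{1-\eta}\le2n\alpha s\eta^2=\tfrac18\log(e/\delta).$$

By the Bretagnolle–Huber inequality, every test errs under one of them with probability at least

$$\tfrac14e^{-n\mathrm{KL}(P_1\|P_2)}\ge\tfrac14(\delta/e)^{1/8}>\delta.$$

Apply this to the test that picks the hypothesis with the larger portfolio weight. When it errs, (12) gives excess risk at least $s^\beta\eta/2\gtrsim y^\gamma$. Taking the harder of the two constructions completes the proof of Theorem 4.1. ∎

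## D Auxiliary Results

We use Haussler's packing bound [18]. If a subset of $[0,1]^N$ has pseudo-dimension at most $d$ and $0<\varepsilon\le1$, then each of its $\varepsilon$-separated subsets in the normalized $\ell_1$ distance has at most $e(d+1)(2e/\varepsilon)^d$ elements. The next lemma combines this bound with the offset chaining argument of [13].

**Lemma D.1 (Offset Bound).** *Let $V\subset[0,b]^{2r}$ be a union of $m$ sets of pseudo-dimension at most $d$. Suppose all its vectors vanish outside a fixed set of $N$ coordinates. Let $\xi$ be uniform among sign vectors with sum zero. Then for every $\eta>0$,*

$$\mathbb E\sup_{v\in V}\big[\langle\xi,v\rangle-\eta\|v\|_2^2\big]\le\frac{Cd}\eta\log\Big(m\big(e+Nb^2\eta^2/d\big)\Big).$$

*Proof.* Generate $\xi$ by pairing the coordinates at random and assigning opposite random signs within each pair, independently across pairs. Given the pairing, split the expression into its sums over first and second members of the pairs. Each sum has independent signs. At the cost of a factor $2$, we may therefore assume that all the $\xi_i$ are independent.

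Since $\|v-v'\|_2^2\le b\|v-v'\|_1$, Haussler's bound shows that the logarithm of the Euclidean covering number of $V$ at radius $t$ is at most

$$H(t)=Cd\log\big(m(e+Nb^2/t^2)\big).$$

Take a net of radius $t=\sqrt d/\eta$, and let $v^\circ$ be a net point nearest to $v$. Since $\|v^\circ\|_2^2\le2\|v\|_2^2+2t^2$,

$$\langle\xi,v\rangle-\eta\|v\|_2^2\le\langle\xi,v-v^\circ\rangle+\Big[\langle\xi,v^\circ\rangle-\frac\eta2\|v^\circ\|_2^2\Big]+\eta t^2.$$

By Dudley's entropy bound, the expected supremum of the first term is at most $C\int_0^t\sqrt{H(s)}\,ds\le Ct\sqrt{H(t)}$. For each net point, $\mathbb E\exp\big(\eta\langle\xi,v^\circ\rangle-\eta^2\|v^\circ\|_2^2/2\big)\le1$, so the expected maximum of the bracket is at most $H(t)/\eta$. The last term equals $d/\eta$. Since $H(t)\ge d$, the total is at most $CH(t)/\eta$. ∎
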